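# MATCHING GAMES: THE LEAST CORE AND THE NUCLEOLUS IN PARALLEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nucleolus of a matching game is computed by a sequence of linear programs, the first of which gives the least core. We ask whether a long sequence is unavoidable. For unit edge weights, a least core allocation can be found in RNC, whereas computing the nucleolus is P-complete. Assuming P ⊄ RNC, we determine the threshold for the constant additive error with which the nucleolus can be approximated in RNC. It is $0$ for unit weights and non-empty core, $\frac14$ for unit weights in general, and $\frac12$ for weights in $[0,1]$ and non-empty core. For unit weights and non-empty core, error $\delta$ is reached with $O(\delta^{-2}\log^2 n)$ minimum cost flow computations once a maximum matching is known.

## 1. Introduction

Consider a cooperative game with a set $V$ of $n\ge 3$ players, in which a coalition $S\subseteq V$ can earn $v(S)$. An *allocation* is a vector $x\in\mathbb R^V$ with $x(V)=v^*:=v(V)$, where $x(S):=\sum_{i\in S}x_i$. The *excess* of a coalition $\emptyset\ne S\subsetneq V$ is $x(S)-v(S)$.

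The allocations without negative excess form the *core*. Those whose smallest excess takes the largest possible value $\epsilon_1$ form the *least core*. Maximizing next the second smallest excess, then the third, and so on, leaves a single allocation $x^*$, the *nucleolus* (Schmeidler [1969]).

The usual way to find $x^*$ is to solve up to $n$ linear programs, each of which needs the solution of its predecessor. Parallel complexity lets us ask whether this dependence belongs to the problem or only to the method. By an *RNC algorithm* we mean a randomized algorithm with bounded error probability that runs in polylogarithmic time on polynomially many processors. A P-hard problem has no such algorithm unless every problem in P has one (see Greenlaw, Hoover and Ruzzo [1995]). All our reductions use logarithmic space.

We study *matching games*, where $v(S)$ is the maximum weight of a matching on $S$ in a given graph. The *error* of a vector $\hat x\in\mathbb R^V$ is $\max_i|\hat x_i-x_i^*|$. We do not require $\hat x$ to be an allocation.

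**Theorem 1.1.** *Let $\kappa>0$ be a constant.*

(i) *For unit weights, $\epsilon_1$ and a least core allocation can be computed in RNC.*

(ii) *For unit weights and non-empty core, any error $\delta\in(0,1)$ can be achieved in randomized parallel time $\delta^{-2}\log^{O(1)}(n/\delta)$ on $(n/\delta)^{O(1)}$ processors. Achieving error $n^{-\kappa}$ is P-hard, even on bipartite graphs.*

(iii) *For unit weights on arbitrary graphs, error $\frac14+\kappa$ can be achieved in RNC. Achieving error $\frac14-\kappa$ is P-hard, even on average over the players.*

(iv) *For weights in $[0,1]$ and non-empty core, the constant vector $\frac12$ has error at most $\frac12$. Achieving error $\frac12-\kappa$ is P-hard, even on bipartite graphs whose weights have a common denominator at most $n$.*

Earlier work on these games concerns exact sequential computation. Solymosi and Raghavan [1994] find the nucleolus of a bipartite matching game in time $O(n^4)$, and Biró, Kern and Paulusma [2012] do so whenever the core is non-empty. Kern and Paulusma [2003] settle the case of unit weights by describing the least core with few inequalities. Hardwick [2017] gives a combinatorial $O(n^4)$ algorithm for that case. Könemann, Pashkovich and Toth [2020] obtain polynomial time for arbitrary weights. We know of no earlier classification of the parallel complexity. Approximation thresholds for P-complete problems go back to Anderson and Mayr [1984].

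Our algorithm uses a local balance condition that is familiar from bargaining on networks (Rochford [1984], Kleinberg and Tardos [2008]). It is a directed relative of the equation for infinity harmonic functions on graphs. Lazarus *et al.* [1999] and Kyng *et al.* [2015] compute such functions exactly by fixing one path after another. We fix all paths of nearly equal slope at once, and the main task is to show that the resulting errors add up only like a square root. That proof borrows the backtracking strategy for tug-of-war from Peres *et al.* [2009], as well as the convex change of variable common in comparison arguments for the infinity Laplacian.

The threshold $\frac14$ comes from the description of Kern and Paulusma. When the core is empty, the equation $x(V)=v^*$ can tie together otherwise unrelated parts of the graph. We use it to magnify a tiny change in one part into a large change in another.

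Section 2 collects the results we rely on. Sections 3 and 4 prove the upper bounds in Theorem 1.1, and sections 5 and 6 prove the lower bounds.

## 2. Matching Games

Let $G=(V,E)$ be a graph with edge weights $w\ge0$. Unless stated otherwise, $w\equiv1$. For an edge $e=ij$ we write $x(e):=x_i+x_j$.

Let $\mathcal D$ be the set of components of the subgraph induced by the players that some maximum matching leaves uncovered. Let $A$ be the set of the other players adjacent to these components, and let $C$ be the set of all remaining players. The following is in Lovász and Plummer [1986].

**Theorem 2.1** (Gallai–Edmonds). *Each $D\in\mathcal D$ is factor-critical. Every maximum matching consists of a perfect matching of $C$, a near-perfect matching of each $D\in\mathcal D$, and edges matching the players of $A$ to distinct members of $\mathcal D$. In particular, $d:=n-2v^*=|\mathcal D|-|A|$.*

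We call the numbers
$$x_i\quad(i\in V)\qquad\text{and}\qquad |x(e)-w(e)|\quad(e\in E)$$
the *margins* of $x$. A vector is *lexicographically optimal* in a set if its list of margins, sorted increasingly, is lexicographically largest there. When two vectors are compared, margins on which they agree may be ignored.

The next theorem restates Theorems 2.3, 3.1 and 4.1 of Kern and Paulusma [2003], numbered as in their memorandum. For the weighted case of (a), see also Biró, Kern and Paulusma [2012].

**Theorem 2.2.** (a) *For any weights, if the core is non-empty, then $x^*$ is the unique lexicographically optimal vector of the core. With unit weights we then have $\epsilon_1=0$.*

(b) *For unit weights and empty core, the least core is the set of optimal solutions of*
$$
\begin{array}{lll}
(P)\quad\max & \displaystyle\sum_{D\in\mathcal D}(|D|-1)\left(x_D-\tfrac12\right)\\[2mm]
\qquad\ \ s.t. & x_i=x_D\le\frac12 & (i\in D\in\mathcal D)\\
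& x(e)\ge1 & (e\in E\text{ not inside a member of }\mathcal D)\\
& x(V)=v^*,\quad x\ge0.
\end{array}
$$
*The optimum value is $\epsilon_1<0$, and $x^*$ is the unique lexicographically optimal vector of the least core.*

A core allocation satisfies $x(e)=w(e)$ on the edges of every maximum weight matching and is zero on the players it leaves uncovered. So for weights in $[0,1]$ all core payoffs lie in $[0,1]$, which is the first claim of Theorem 1.1(iv). For unit weights it also follows that core allocations are $0$ on $\bigcup\mathcal D$ and $1$ on $A$.

We use the following standard subroutines. Maximum matchings, and minimum weight perfect matchings with polynomially bounded integer weights, can be found in RNC (Karp, Upfal and Wigderson [1986], Mulmuley, Vazirani and Vazirani [1987]). Hence so can minimum cost flows with polynomially bounded integer data. Minimum cuts and optimal node potentials then follow from path computations in the residual network. Comparing $v(V\setminus i)$ with $v^*$ for all $i$ simultaneously gives $\mathcal D$, $A$ and $C$. These subroutines are our only use of randomness.

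## 3. The Least Core

For $\mathcal S\subseteq\mathcal D$ let $N(\mathcal S)\subseteq A$ be the set of neighbours of $\bigcup\mathcal S$ in $A$. Put
$$b(\mathcal S):=\sum_{D\in\mathcal S}|D|-|N(\mathcal S)|,\qquad c(\mathcal S):=\sum_{D\in\mathcal S}(|D|-1).$$
Let $x^{\mathcal S}$ be $0$ on $\bigcup\mathcal S$, $1$ on $N(\mathcal S)$ and $\frac12$ elsewhere. This vector satisfies all constraints of $(P)$ except possibly $x(V)=v^*$. Its total is $\frac12(n-b(\mathcal S))$ and its objective value is $-\frac12c(\mathcal S)$. Let $\Pi\subseteq\mathbb R^2$ be the convex hull of the points $(b(\mathcal S),c(\mathcal S))$.

**Lemma 3.1.** *Suppose the core is empty. Then $-2\epsilon_1=\min\{c\mid(d,c)\in\Pi\}$. Every least core allocation satisfies $\frac12\le x_a\le1$ for $a\in A$, and $x(C)=\frac12|C|$.*

**Proof:** A point $(d,c)\in\Pi$ corresponds to a convex combination of the $x^{\mathcal S}$ that is feasible for $(P)$ with value $-c/2$. So $c\ge-2\epsilon_1$.

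Conversely, let $x$ be optimal for $(P)$. Choose $\theta$ uniformly from $(0,\frac12)$, let $\mathcal S:=\{D\mid x_D<\theta\}$, and let $\bar x$ be the expectation of $x^{\mathcal S}$. Then $\bar x=x$ on $\bigcup\mathcal D$. Moreover,
$$\bar x_a=1-\min\{x_D\mid D\text{ adjacent to }a\}\le x_a\quad(a\in A),\qquad \bar x(C)=\tfrac12|C|\le x(C).\tag{1}$$
Hence $\bar x(V)\le v^*$, so the expectation $\bar b$ of $b(\mathcal S)$ is at least $d$.

The polygon $\Pi$ contains $(\bar b,-2\epsilon_1)$ and $(0,0)$, and therefore $(d,-2\epsilon_1d/\bar b)$. Since $\epsilon_1<0$, the first paragraph forces $\bar b=d$. This proves the formula and shows that equality holds throughout (1). $\diamond$

**Theorem 3.1.** *For unit weights, $\epsilon_1$ and a least core allocation can be computed in RNC.*

**Proof:** If all members of $\mathcal D$ are single players, then $x^{\mathcal D}$ is in the core and $\epsilon_1=0$. Otherwise the core is empty, since a core allocation would be zero on both ends of an edge.

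In that case the lower boundary of $\Pi$ has height $0$ at $b=0$ and positive height at $b=d$. So the point $(d,-2\epsilon_1)$ lies on an edge of positive slope $s$. The vertices of $\Pi$ are integral and lie in $[-n,n]\times[0,n]$. Hence $\frac1{2n}\le s\le n$, and distinct slopes differ by at least $\frac1{4n^2}$. Each end of our edge is therefore the unique minimizer of $c-\mu b$ over $\Pi$ for some multiple $\mu$ of $\frac1{5n^2}$ in $(0,n+1]$.

For $\mu>0$, minimizing
$$c(\mathcal S)-\mu b(\mathcal S)=\sum_{D\in\mathcal S}\bigl(|D|-1-\mu|D|\bigr)+\mu|N(\mathcal S)|$$
is a closure problem, and so a minimum cut problem (Picard [1976]). After scaling, its capacities are polynomially bounded integers. We solve it for all these $\mu$ in parallel. Among the convex combinations of two solutions that have first coordinate $d$, we take one with smallest second coordinate. $\diamond$

## 4. Approximating the Nucleolus

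In this section a *network* is an acyclic digraph without isolated nodes. Its sources and sinks are called *terminals*, and its other nodes are *inner*. Given real labels $z$ on the nodes, the *gap* of an arc $pq$ is $z_q-z_p$. A labeling is *balanced* if, at each inner node, the smallest incoming gap equals the smallest outgoing gap.

We associate a network $H$ with $G$. Fix a perfect matching $M$ of $C$ and write $i'$ for the partner of $i$. For each edge $ij\notin M$ inside $C$, draw the arcs $j'i$ and $i'j$. Contract each strong component $U$ of this digraph on $C$ to a single node. Give that node its own source $s_U$ and sink $t_U$, with arcs $s_UU$ and $Ut_U$.

**Lemma 4.1.** *The nucleolus is constant on each $U$. Its values extend to a balanced labeling $\xi$ of $H$ with values in $[0,1]$, in which sources have labels at most $\frac12$ and sinks have labels at least $\frac12$. If the core is non-empty, these terminal labels are $0$ and $1$.*

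**Proof:** By section 2 and Lemma 3.1 we have $x_i^*+x_{i'}^*=1$ on $C$. So the margin of an edge $ij\notin M$ inside $C$ equals $x_i^*-x_{j'}^*\ge0$, which is the gap of both its arcs. Hence $x^*$ is constant on strong components.

Exchanging all partners reverses the arcs. So $U':=\{i'\mid i\in U\}$ is a strong component too. Let $\pi_U$ be the maximum of $0$ and the numbers $1-x_a^*$ with $a\in A$ adjacent to $U$. Then $\pi_U\le\frac12$, and $\pi_U=0$ if the core is non-empty. Label $s_U$ with $\pi_U$ and $t_U$ with $1-\pi_{U'}$.

Let $g(U)$ be the smallest gap entering $U$. By symmetry, the smallest gap leaving $U$ is $g(U')$. Suppose $g(U)<g(U')$, so that $U\ne U'$. Raise $x^*$ slightly on $U$ and lower it by the same amount on $U'$. The smallest margin that increases is $g(U)$, and the smallest that decreases is $g(U')>0$. We thus stay in the least core and improve lexicographically, contrary to Theorem 2.2. Exchanging $U$ and $U'$ gives $g(U)=g(U')$. $\diamond$

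We relax balance as follows. Let $\eta>0$ and $0<\gamma_1\le\dots\le\gamma_T$. Give the terminals level $0$. A labeling $z$ with values in $[0,1]$ is *$\eta$-graded with $T$ levels* if each inner node $p$ has a level $t(p)\in\{1,\dots,T\}$ such that

(a) every arc incident with $p$ has gap at least $\gamma_{t(p)}$;

(b) $p$ has an incoming and an outgoing arc, each of gap at most $(1+\eta)\gamma_{t(p)}$, whose other ends have level at most $t(p)$.

We shall need about $\eta^{-1}\log n$ levels, so an error estimate of $\eta$ per level would be useless. The next lemma is the key to the algorithm.

**Lemma 4.2.** *Let $z$ be $\eta$-graded with $T$ levels, and let $\xi$ be balanced with values in $[0,1]$. If $|z-\xi|\le\Delta$ on the terminals, then $|z-\xi|\le\Delta+3\eta\sqrt T$ everywhere.*

**Proof:** Put $\alpha:=\eta\sqrt T$ and $\beta:=2\eta^2/\alpha$. We may assume $\alpha\le\frac12$, as the claim is trivial otherwise. For $s\ge0$ define
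$$\varphi(s):=s+\alpha s^2,\qquad f(s):=\begin{cases}2\eta s-\frac12\alpha s^2&\text{if }s\le2\eta/\alpha\\ \beta&\text{otherwise.}\end{cases}$$
The function $\varphi$ is increasing, with slope at most $2$ on $[0,1]$. We have $0\le f\le\beta$, and $f(s)+\frac12\alpha s^2$ is convex. Thus for $s\ge\gamma>0$,
$$
\begin{aligned}
\varphi(s+\gamma)+\varphi(s-\gamma)&=2\varphi(s)+2\alpha\gamma^2,\\
f(s+\gamma)+f(s-\gamma)&\ge2f(s)-\alpha\gamma^2,\\
f(\gamma)&\ge2\eta\gamma-\tfrac12\alpha\gamma^2.
\end{aligned}\tag{2}
$$

A *state* is a directed path $R=(p_0,\dots,p_k)$, $k\ge0$, that is either a single terminal or consists of inner nodes of level at least $t(p_0)$. Write $t:=t(p_0)$ and $\gamma:=\gamma_t$, with $\gamma_0:=0$. Put $Y:=z_{p_0}+k\gamma$. By (a), $Y\le z_{p_k}$. Define
$$\Phi(R):=\varphi(Y)+f(k\gamma)-\beta t-\xi_{p_k}.$$
There are finitely many states. We show that $\Phi$ attains its maximum only at terminals. Let $R$ be any other state, and let $g$ be the smallest $\xi$-gap at $p_k$. It suffices to find states $R^+$ and $R^-$ with $\Phi(R^+)+\Phi(R^-)>2\Phi(R)$.

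Since $\xi$ is balanced, there is an arc $p_kq$ with $\xi_q=\xi_{p_k}+g$. If $t(q)\ge t$, let $R^+$ be $R$ extended by $q$. Otherwise let $R^+:=(q)$. In the second case $z_q\ge Y+\gamma$ by (a), and the drop in level gains at least $\beta\ge f((k+1)\gamma)$. So in both cases
$$\Phi(R^+)\ge\varphi(Y+\gamma)+f((k+1)\gamma)-\beta t-\xi_{p_k}-g.\tag{3}$$

*Case 1: $k\ge1$.* Let $R^-:=(p_0,\dots,p_{k-1})$. As $\xi_{p_{k-1}}\le\xi_{p_k}-g$, we have
$$\Phi(R^-)\ge\varphi(Y-\gamma)+f((k-1)\gamma)-\beta t-\xi_{p_k}+g.$$

*Case 2: $k=0$.* Let $rp_0$ be the incoming arc provided by (b), and let $R^-:=(r)$. Then $t(r)\le t$ and $\xi_r\le\xi_{p_0}-g$. Also $Y-\gamma-\eta\gamma\le z_r\le Y-\gamma$. Hence
$$\Phi(R^-)\ge\varphi(Y-\gamma)-2\eta\gamma-\beta t-\xi_{p_0}+g.$$

In either case, adding (3) and using (2) gives $\Phi(R^+)+\Phi(R^-)\ge2\Phi(R)+\alpha\gamma^2$, as required.

At a terminal, $\Phi\le\Delta+\alpha$. So every node $p$ satisfies
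$$z_p-\xi_p\le\Phi((p))+\beta T\le\Delta+\alpha+\beta T=\Delta+3\eta\sqrt T.$$
For the opposite inequality, reverse all arcs and consider $1-z$ and $1-\xi$. $\diamond$

**Lemma 4.3.** *Let a network with $\nu$ nodes and an integer $\lambda\ge1$ be given. A $\frac1\lambda$-graded labeling with $T=O(\lambda\log\nu)$ levels, equal to $0$ on sources and $1$ on sinks, can be found in $T$ rounds. Each round consists of one minimum cost flow problem with integer data polynomial in $\lambda\nu$, and two reachability computations.*

**Proof:** We scale by $\lambda\nu$, so that sinks have label $\lambda\nu$, and work with integers. Let
$$\gamma_1:=\lambda,\qquad\gamma_{t+1}:=\gamma_t+\lfloor\gamma_t/\lambda\rfloor.$$
Then $1+\frac1{2\lambda}\le\gamma_{t+1}/\gamma_t\le1+\frac1\lambda$.

Let $F$ be the set of nodes whose label $z$ has been fixed. Initially these are the terminals. An arc is *open* if it has an end outside $F$. In round $t$ we solve
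$$
\begin{array}{lll}
(Q_t)\quad\min&\displaystyle\sum_{pq\text{ open}}\max\{0,\ \gamma_{t+1}-(y_q-y_p)\}\\[2mm]
\qquad\ \ \ s.t.&y_q-y_p\ge\gamma_t&(pq\text{ open})\\
&y_p=z_p&(p\in F).
\end{array}
$$
The program $(Q_1)$ is feasible: give each inner node $\lambda$ times the length of a longest path ending there.

With $F$ merged into one node, $(Q_t)$ is the dual of a minimum cost circulation problem. Each open arc gives one arc of capacity $1$ and one uncapacitated arc. When $(Q_t)$ is feasible, every negative cycle uses an arc of capacity $1$. So all capacities may be bounded by the number of arcs.

Take an integral optimal solution $y$. Call an open arc *low* if its gap is at most $\gamma_{t+1}$. For each $p\notin F$ on a directed path of low arcs from $F$ to $F$, fix $z_p:=y_p$ and $t(p):=t$. These nodes join $F$ at the end of the round.

*Claim: Every open arc $pq$ of gap less than $\gamma_{t+1}$ lies on such a path.*

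Suppose $q\notin F$ and no path of low arcs leads from $q$ to $F$. Let $W$ be the set of nodes reachable from $q$ by low arcs, and add $1$ to $y$ on $W$. Arcs leaving $W$ were not low, so their gaps remain at least $\gamma_{t+1}$. Gaps of arcs entering $W$ increase, and $pq$ is such an arc because the network is acyclic. This contradicts optimality. In the same way, either $p\in F$ or a path of low arcs leads from $F$ to $p$. The claim follows.

By the claim, arcs that remain open have gap at least $\gamma_{t+1}$. So $y$ is feasible for $(Q_{t+1})$. No gap exceeds $\lambda\nu$, so all nodes are fixed once $\gamma_{t+1}>\lambda\nu$. This takes $O(\lambda\log\nu)$ rounds.

An arc at a node of level $t$ receives its final gap in a round $t'\ge t$, and that gap is at least $\gamma_{t'}$. This gives (a). The path of low arcs through the node gives (b). $\diamond$

**Theorem 4.1.** *Let $w\equiv1$ and $0<\delta<1$. Given a maximum matching, $O(\delta^{-2}\log^2n)$ minimum cost flow computations yield a vector with error at most $\delta$ if the core is non-empty, and at most $\frac14+\delta$ otherwise. The whole computation, including the matching, takes randomized parallel time $\delta^{-2}\log^{O(1)}(n/\delta)$ on $(n/\delta)^{O(1)}$ processors.*

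**Proof:** Apply Lemma 4.3 to $H$ (if $C=\emptyset$, skip this step). Since $\sqrt T/\lambda=O(\sqrt{\log n/\lambda})$, some $\lambda=O(\delta^{-2}\log n)$ gives $3\sqrt T/\lambda\le\delta$. Then $T=O(\delta^{-2}\log^2n)$. Each player of $C$ inherits the label $z$ of its strong component.

If the core is non-empty, output $0$ on $\bigcup\mathcal D$, $1$ on $A$ and $z$ on $C$. Lemmas 4.1 and 4.2 apply with $\Delta=0$.

If the core is empty, output $\frac14$ on $\bigcup\mathcal D$, $\frac34$ on $A$ and $\frac14+\frac12z$ on $C$. Outside $C$ the error is at most $\frac14$ by $(P)$ and Lemma 3.1. The labeling $\frac14+\frac12z$ is again $\frac1\lambda$-graded, with terminal labels $\frac14$ and $\frac34$. So Lemmas 4.1 and 4.2 apply with $\Delta=\frac14$.

The resource bounds follow from the subroutines of section 2. $\diamond$

The algorithm is also fast sequentially. The Gallai–Edmonds decomposition follows from a maximum matching by one search for augmenting paths. Minimum cost flows with polynomially bounded data take almost linear time (Chen *et al.* [2022]), as do the shortest path computations for the potentials (Bernstein, Nanongkai and Wulff-Nilsen [2022]).

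**Corollary 4.1.** *For unit weights, non-empty core and $\frac1n\le\delta<1$, error $\delta$ can be achieved in randomized time $\delta^{-2}(n+|E|)^{1+o(1)}$ once a maximum matching is known.*

## 5. Hardness When the Core Is Non-Empty

We now construct games from digraphs. Let $H$ be a digraph with two terminals $0$ and $1$, which always carry the labels $X_0=0$ and $X_1=1$. Its other nodes are called inner.

The bipartite graph $G(H)$ has two players $p^+,p^-$ and an edge $p^+p^-$ for each inner node $p$. It also has an edge $p^-q^+$ for each arc $pq$ between inner nodes. With unit weights, a core allocation pays some $X_p$ to $p^+$ and $1-X_p$ to $p^-$. Apart from zeros, its margins are
$$X_p,\quad 1-X_p\quad(p\text{ inner}),\qquad X_q-X_p\quad(pq\text{ an arc between inner nodes}).\tag{4}$$
Conversely, every $X$ for which these are non-negative gives a core allocation.

The following criterion identifies the nucleolus in all our constructions.

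**Lemma 5.1.** *Consider a set of labelings of $H$ on which the margins are affine functions, and let $X^*$ belong to it. Suppose the inner nodes are partitioned into the interiors $W_0,\dots,W_m$ of directed paths $R_0,\dots,R_m$. Suppose the ends of $R_k$, which may coincide, are terminals or lie in $W_0\cup\dots\cup W_{k-1}$. Let $g_0\le\dots\le g_m$ be such that, for each $k$,*

(i) *for each arc $pq$ of $R_k$, some margin has the form $X_q-X_p+\mathrm{const}$ and equals $g_k$ at $X^*$;*

(ii) *each margin depending on a node of $W_k$ is at least $g_k$ at $X^*$.*

*Then $X^*$ is lexicographically optimal.*

**Proof:** Let $X\ne X^*$, and let $k$ be the first index such that they differ on $W_k$. They agree at the ends of $R_k$. So the margins along $R_k$ have the same sum for both labelings, but do not all agree. One of them is therefore less than $g_k$ at $X$. By (ii), every margin on which the two labelings differ is at least $g_k$ at $X^*$. $\diamond$

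We reduce from the evaluation of monotone circuits, which is P-complete (Goldschlager [1977]). The gates are numbered $1,\dots,m$. Each is an AND or an OR of one or two inputs, which are constants or earlier gates. By appending gates, we may assume that the output gate $m$ is an OR with a single input, and that $m$ is a multiple of $4$ exceeding any given constant.

**The construction.** Let $K\ge40m$ be a multiple of $4$, and put
$$\sigma:=\frac1{20m},\qquad L_0:=5mK,\qquad L_k:=(2m-k)K\quad(1\le k\le m).$$
Start with a path $R_0$ of $L_0$ arcs from $0$ to $1$. The nodes reached after $(\frac12+\sigma)L_0$ and $(\frac12-\sigma)L_0$ arcs represent the constants true and false. Gate $k$ is represented by a new node $u_k$.

- For an OR gate, add arcs from its input nodes to $u_k$, and a new path of $L_k-1$ arcs from $u_k$ to $1$.
- For an AND gate, add arcs from $u_k$ to its input nodes, and a new path of $L_k-1$ arcs from $0$ to $u_k$.

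This defines $H$. For the analysis we define a labeling $X^*$ gate by gate. Space the labels evenly along $R_0$, with gap $g_0:=1/L_0$.

- For an OR gate, let $p_k$ be an input node with the largest label. Let $R_k$ be the path from $p_k$ through $u_k$ to $1$. Space the labels evenly along it, with gap $g_k:=(1-X^*_{p_k})/L_k$.
- For an AND gate, let $p_k$ be an input node with the smallest label. Let $R_k$ be the path from $0$ through $u_k$ to $p_k$. Space the labels evenly along it, with gap $g_k:=X^*_{p_k}/L_k$.

**Lemma 5.2.** *The label of $u_k$ is within $1/K$ of $\frac12+\sigma$ if gate $k$ is true, and within $1/K$ of $\frac12-\sigma$ otherwise. The margins (4) satisfy the hypotheses of Lemma 5.1, with $0<g_0\le\dots\le g_m\le\frac1{mK}$.*

**Proof:** The label of $u_k$ differs by $g_k\le\frac1{mK}$ from the maximum (OR) or minimum (AND) of its input labels. Induction gives a deviation of at most $\frac k{mK}\le\frac1K\le\frac\sigma2$.

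Consequently $g_kL_k\in[\frac12-2\sigma,\frac12+2\sigma]$ for $k\ge1$. Hence $g_1\ge\frac25\cdot\frac1{2mK}=g_0$, and for $k\ge2$,
$$\frac{g_k}{g_{k-1}}\ge\frac{L_{k-1}}{L_k}\cdot\frac{1-4\sigma}{1+4\sigma}\ge\frac{2m+1}{2m}\cdot\frac{5m-1}{5m+1}\ge1.$$

Condition (i) holds by construction. Every arc added for gate $k$ has gap at least $g_k$, by the choice of $p_k$, and it meets no $W_j$ with $j>k$. For $p\in W_k$, both $X_p^*$ and $1-X_p^*$ are at least $g_k$, since $R_k$ climbs within $[0,1]$ in steps of $g_k$. This gives (ii). $\diamond$

**Theorem 5.1.** *For unit weights, deciding whether $x_i^*>\frac12$ for a given player $i$ is P-complete, even on bipartite graphs with a unique perfect matching. For every constant $\kappa>0$, achieving error $n^{-\kappa}$ on these graphs is P-hard.*

**Proof:** Membership in P is the result of Kern and Paulusma [2003].

Take $K=40m$, so that $G(H)$ has $O(m^3)$ players. All gaps of $X^*$ are positive. Hence $H$ is acyclic and $G(H)$ has only one perfect matching. By Theorem 2.2 and Lemmas 5.1 and 5.2, $X^*$ describes the nucleolus. So $u_m^+$ receives at least $\frac12+\frac1{40m}$ if the circuit is true, and at most $\frac12-\frac1{40m}$ otherwise.

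Now add isolated edges until $n^{-\kappa}<\frac1{40m}$. Each corresponds to a further path of two arcs from $0$ to $1$ with gap $\frac12$, so the other payoffs do not change. $\diamond$

In this construction the signal $\sigma$ must be small, because it would otherwise disturb the order of the $g_k$. Edge weights remove this restriction, which shows that Theorem 4.1 depends on unit weights.

**Theorem 5.2.** *For every constant $\kappa>0$, achieving error $\frac12-\kappa$ is P-hard on bipartite graphs whose weights lie in $[0,1]$ and have a common denominator at most $n$.*

**Proof:** Choose $\rho<\kappa/2$ such that $1/\rho\ge4$ is an integer. Modify the construction as follows.

- All paths $R_k$ have $L:=(2m+1)/\rho$ arcs.
- True and false are the nodes of $R_0$ with labels $1-\rho$ and $\rho$.
- The path of an OR gate ends at the node true, and that of an AND gate starts at the node false.
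- Edges coming from the arcs of gate $k$ have weight $1-2k/L$. All other edges have weight $1$.

The edges $p^+p^-$ still form a maximum weight matching. In (4), an arc $pq$ of gate $k$ now has margin $X_q-X_p+2k/L$.

Define $X^*$ by even spacing, as before. All labels on $R_1,\dots,R_m$ lie in $[\rho,1-\rho]$. For $k\ge1$, the common margin $g_k$ along $R_k$ lies in $[2k/L,(2k+1)/L]$. Thus
$$1/L=g_0\le g_1\le\dots\le g_m\le\rho.$$
Every arc of gate $k$ has margin at least $g_k$. Also $X_p^*,1-X_p^*\ge g_k$ on $W_k$ for every $k$. So Lemma 5.1 applies.

The label of each gate differs from that of its selected input by at most $1/L$. Hence $u_m^+$ receives at least $1-2\rho$ if the circuit is true, and at most $2\rho$ otherwise. A vector with error $\frac12-\kappa$ distinguishes these cases. $\diamond$

## 6. Hardness When the Core Is Empty

We return to unit weights. For $h\ge1$ and $\ell\ge0$, the *block* $B(h,\ell)$ consists of $2h$ disjoint triangles, $\ell$ single players and $h+\ell$ *hubs*. Each hub is joined to all players of the block that are not hubs.

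We shall see that in the least core a block has a single free payoff. This payoff enters the equation $x(V)=v^*$ with a coefficient proportional to $h$, whatever $\ell$ is. A block with large $h$ can therefore act as a lever on a block with $h=1$ and very many players.

Take the unweighted construction of section 5 with
$$h:=\tfrac{25}4m-1,\qquad K:=80mh.$$
Note that $h\ge5m$ and $h\ge24$. Let $\hat q$ be the node of the last path $R_m$ that lies
$$\Bigl(\frac45+\frac3{10h}\Bigr)L_m=64m^2h+24m^2$$
arcs before the terminal $1$. It lies strictly between $u_m$ and $1$. Call the inner nodes after $\hat q$ on $R_m$ the *tail*.

In $G(H)$, replace the edge $\hat q^+\hat q^-$ by a block $B(h,0)$, identifying $\hat q^+$ with a hub and $\hat q^-$ with a player of a triangle. Add a disjoint block $B(1,\ell)$, with $\ell$ to be chosen later. Call the resulting graph $G$.

Given a labeling $X$ of $H$ and a number $Z$, define payoffs $x(X,Z)$ as follows.

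- For inner $p\ne\hat q$, the players $p^+$ and $p^-$ get $X_p$ and $1-X_p$.
- In $B(h,0)$, hubs get $X_{\hat q}$ and all others get $1-X_{\hat q}$.
- In $B(1,\ell)$, hubs get $Z$ and all others get $1-Z$.

Let $\mathcal Q$ be the set of vectors $x(X,Z)$ for which
$$hX_{\hat q}+Z=\tfrac35(h+1)\tag{5}$$
holds and the quantities (4) and
$$2X_{\hat q}-1,\qquad Z,\qquad 1-Z,\qquad 2Z-1\tag{6}$$
are non-negative. Apart from zeros and repetitions, (4) and (6) are the margins of such a vector.

**Lemma 6.1.** *The core of $G$ is empty. If $\mathcal Q\neq\emptyset$, then $\mathcal Q$ is the least core.*

**Proof:** Let $A$ consist of all hubs and the players $p^+$ of the tail. The odd components of $G\setminus A$ are the triangles, the single players of $B(1,\ell)$ and the players $p^-$ of the tail. The remaining players are perfectly matched by the edges $p^+p^-$.

We can match $A$ into distinct odd components while avoiding any prescribed one. For a component inside a block this is clear. To avoid $p^-$ in the tail, take each tail node $q$ up to and including $p$, and match $q^+$ to the minus player of its predecessor. This uses one triangle of $B(h,0)$ and leaves $2h-1\ge h$ triangles for its hubs.

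So we have found the Gallai–Edmonds decomposition, and $d=h+1$. Since $\mathcal D$ contains triangles, the core is empty.

Let $x$ be feasible for $(P)$. Put $y_a:=x_a-\frac12$ for $a\in A$ and $y_D:=\frac12-x_D$ for $D\in\mathcal D$. Then $y_a\ge y_D$ whenever $a$ is adjacent to $D$. Let $Y_3$ and $Y_1$ be the sums of $y_D$ over the components of size $3$ and $1$, respectively. The equation $x(V)=v^*$ reads
$$3Y_3+Y_1-y(A)-\Bigl(x(C)-\tfrac12|C|\Bigr)=\tfrac12(h+1).\tag{7}$$

In a block, the number of hubs is half the number of triangles plus the number of single players. Each hub has a $y$-value at least that of every component of its block. In the tail, $y_{p^+}\ge y_{p^-}$. Together with the edges $p^+p^-$ in $C$, this gives
$$y(A)\ge\tfrac12Y_3+Y_1,\qquad x(C)\ge\tfrac12|C|.$$
Both inequalities are tight exactly when $x$ has the form $x(X,Z)$.

By (7), the objective value $-2Y_3$ is therefore at most $-\frac25(h+1)$, with equality exactly for feasible vectors of this form. For such vectors, (7) is equivalent to (5), and the other constraints of $(P)$ say that (4) and (6) are non-negative. $\diamond$

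**Lemma 6.2.** *The nucleolus of $G$ is $x(X^*,Z^*)$, where $X^*$ is the labeling of Lemma 5.2 and $Z^*$ is determined by (5). Let $I:=[\frac1{80m},\frac3{80m}]$. If the circuit is true, then $Z^*-\frac12\in I$. Otherwise $1-Z^*\in I$.*

**Proof:** Write $\frac12+s$ for the label of the input node of gate $m$. By Lemma 5.2, $s$ is within $1/K$ of $\sigma$ if the circuit is true, and within $1/K$ of $-\sigma$ otherwise. Even spacing along $R_m$ gives
$$X^*_{\hat q}=1-\Bigl(\frac45+\frac3{10h}\Bigr)\Bigl(\frac12-s\Bigr).$$
Substituting this in (5), we get
$$Z^*=\frac34-\Bigl(\frac45h+\frac3{10}\Bigr)s=\frac34-\Bigl(5m-\frac12\Bigr)s.$$
Now $(5m-\frac12)\sigma=\frac14-\frac1{40m}$ and $5m/K\le\frac1{80m}$. This proves the statements about $Z^*$.

Since $h\ge24$ and $|s|\le\frac1{40}$, we also have $X^*_{\hat q}\ge1-\frac{13}{16}\cdot\frac{21}{40}>0.57$. So all quantities (6) are at least $\frac1{80m}$, which exceeds $g_m$. In particular $x(X^*,Z^*)\in\mathcal Q$, and $\mathcal Q$ is the least core.

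Eliminate $Z$ by (5). The margins (6) then depend only on the node $\hat q\in W_m$, so they satisfy condition (ii) of Lemma 5.1. The other hypotheses hold by Lemma 5.2. Theorem 2.2(b) completes the proof. $\diamond$

**Theorem 6.1.** *Let $0<\kappa<\frac14$ be a constant. For unit weights and empty core, it is P-hard to compute a vector $\hat x$ with*
$$\frac1n\sum_{i\in V}|\hat x_i-x_i^*|\le\frac14-\kappa.$$

**Proof:** Take $m\ge1/\kappa$. Choose $\ell$ so that $B(1,\ell)$ contains at least $(1-\kappa)n$ players. The size of $G$ is then polynomial in $m$. The average error of $\hat x$ on this block is at most
$$\frac{\frac14-\kappa}{1-\kappa}\le\frac14-\frac34\kappa.$$

Every player $i$ of the block has $|x_i^*-\frac12|=Z^*-\frac12$. By Lemma 6.2, this is at most $\frac3{80m}$ if the circuit is true, and at least $\frac12-\frac3{80m}$ otherwise. As $\frac3{80m}<\frac34\kappa$, the average of $|\hat x_i-\frac12|$ over the block is below $\frac14$ exactly when the circuit is true. $\diamond$

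This completes the proof of Theorem 1.1.

**Corollary 6.1.** *Assume P ⊄ RNC. The infimum of the constant errors achievable in RNC for the nucleolus of a matching game is $0$ for unit weights and non-empty core, $\frac14$ for unit weights on arbitrary graphs, and $\frac12$ for weights in $[0,1]$ and non-empty core.*
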